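\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,microtype}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cur}{\mathcal C}
\newcommand{\E}{\mathbb E}
\title{The Retention Cost of Making Excluded Records Irrelevant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A deduplication rule can let an excluded record control which other records
are selected. Withdrawing a record that was never used for training can then
change the model. What does it cost to rule this out? Call a rule stable if
deleting an excluded record never changes its selection. We count the records
that a service must retain to reproduce a stable rule exactly after any $K$
deletions. Let $\alpha$ bound the size of a duplicate-free set. Raw-neighbor
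suppression is not stable and needs at most $(K+1)\alpha$ records. For
deterministic stable rules, the best worst-case count is exactly
$\binom{\alpha+K+1}{K+1}-1$. Greedy selection attains it, and shuffling the
records does not lower it. We avoid this growth by giving random priorities
to sets of records. The resulting rule is stable and retains
$O(K^2\alpha\log(2\alpha))$ records in expectation, although evaluating it
takes exponential time. We also prove that every stable rule needs
$\Omega(K^2\alpha/\log^6K)$ records once $\alpha$ exceeds a constant multiple
of $\log^2K$. Up to logarithms, stability therefore costs one extra factor of
$K$ when randomness is available.
\end{abstract}

\section{Introduction}
Deduplication divides a collection into selected and excluded records. One
might expect the excluded records to have no further influence.
\citet{jayraj} show that this fails for \emph{raw-neighbor suppression}, which
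selects a record when no earlier record is similar to it. Take a chain
$v_1,v_2,v_3$ in which only consecutive records are similar. The rule selects
$v_1$ alone. Once the excluded record $v_2$ is deleted, it also selects $v_3$.
A request from someone whose data was never in the training set has forced a
new fit.

Those authors fix the rule and determine what must be retained to repair it.
Here the rule is the unknown. Let $G$ be the similarity graph and $\cur(G)$
the selected set. We require
\begin{equation}\label{eq:stable}
 u\notin\cur(G)\quad\Longrightarrow\quad\cur(G-u)=\cur(G),
\end{equation}
and call such a rule \emph{stable}. The familiar example is greedy selection,
which compares each record only with records already selected. Choosing the
duplicate-free set of greatest total quality is another, when qualities are
positive and ties are broken in a fixed order.

\paragraph{The design question: how much retention does stability add?}
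Under a cumulative budget of $K$ deletions, a record is \emph{eligible} if some
allowed deletion set leads to its selection. An exact service must be able to
recover every eligible record. Stability removes the influence of excluded
records, but deleting a selected record can now start a cascade. Different
deletions start different cascades, and the service has to be ready for all of
them. We ask for the smallest eligible set that any stable rule can guarantee.

\paragraph{Three connected results.}
Table~\ref{tab:main} gives the answer in terms of $K$ and the independence
number $\alpha$ of $G$. First, we construct a randomized stable rule with
$O(K^2\alpha\log(2\alpha))$ eligible records in expectation
(Theorem~\ref{thm:upper}). Its seed is drawn once. The same retained records
serve every deletion set, including those chosen with knowledge of the seed.

Second, we determine the deterministic optimum exactly
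(Theorem~\ref{thm:det}). It grows like $\alpha^{K+1}$ for fixed $K$, and
exponentially when $K=\alpha$. Greedy selection is optimal, and its worst case
is unchanged by a random order. For $\alpha=100$ and $K=10$, the deterministic
optimum exceeds $4\cdot10^{14}$ records. The bound for the randomized rule is
below $4\cdot10^5$.

Third, we show that the randomized rule is optimal up to logarithmic factors
(Theorem~\ref{thm:lower}). The proof applies to every stable rule. It does not
assume that the rule follows a priority order or maximizes an objective.

\begin{table}[t]
\centering\small
\caption{Worst-case expected number of eligible records over graphs with
independence number at most $\alpha$. The last lower bound assumes $K\ge2$ and
$\alpha\ge69\lceil\log_2K\rceil^2$.}
\label{tab:main}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcl}
\hline
Rule & Stable & Eligible records\\
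\hline
Raw-neighbor suppression & no & $(K+1)\alpha$\\
Best deterministic stable rule & yes & $\binom{\alpha+K+1}{K+1}-1$\\
Greedy selection in random order & yes & $\binom{\alpha+K+1}{K+1}-1$, as a supremum\\
Best randomized stable rule & yes &
 $O(K^2\alpha\log(2\alpha))$ and $\Omega(K^2\alpha/\log^6K)$\\
\hline
\end{tabular}
\end{table}

\paragraph{Relation to earlier work.}
The cumulative budget, the notion of eligibility, and the comparison with a
freshly built state come from \citet{jayraj}. Condition~\eqref{eq:stable} is
the stability condition of sample compression \citep{bousquet}. Storage
exponential in the budget is known to be necessary for some unlearning tasks
with a single correct answer \citep{space}. Deduplication has many acceptable
answers, and our results measure what can be saved by choosing among them.
Section~\ref{sec:related} credits the tools used in the proofs.

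\section{From a stability requirement to a retained state}\label{sec:setup}
We first fix the class of rules. We then show that, within this class, the
eligible set describes the whole storage problem.

\subsection{Rules that ignore excluded records}
A collection is a finite graph $G$ whose vertices are positive integer
identifiers. Edges join similar records, and deleting a set $F$ leaves the
induced graph $G-F$. A \emph{rule} $\cur$ maps each such graph to one of its
independent sets. It must select every record of a graph without edges. The
rule may depend in any way on the identifiers, the edges, and the announced
budget $K\ge1$. A \emph{randomized stable rule} is a distribution over rules
satisfying \eqref{eq:stable}. Its seed is independent of $G$ and stays fixed
under deletion.

\begin{lemma}[Restriction and maximality]\label{lem:basic}
Let $\cur$ be stable. If $\cur(G)\subseteq W\subseteq V(G)$, then
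$\cur(G[W])=\cur(G)$. Moreover, $\cur(G)$ is a maximal independent set.
\end{lemma}
\begin{proof}
Delete the records outside $W$ one at a time. For the second claim, suppose
that $v\notin\cur(G)$ has no selected neighbor, and take
$W=\cur(G)\cup\{v\}$. The graph $G[W]$ has no edges, so the rule selects all
of $W$. This contradicts the first claim.
\end{proof}

Thus stability also gives coverage: each excluded record is similar to a
selected one.

\subsection{Are the eligible records enough?}
With $h$ deletions remaining, the eligible set is
\begin{equation}\label{eq:eligible}
 R_h(G)=\bigcup_{|F|\le h}\cur(G-F).
\end{equation}
Under raw-neighbor suppression, each member of $R_K(G)$ has at most $K$
earlier neighbors. This set can therefore be colored with $K+1$ colors, and
$|R_K(G)|\le(K+1)\alpha$. On $\alpha$ disjoint cliques of size $K+1$, all
records are eligible, both for that rule and for every stable rule. So
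$(K+1)\alpha$ is the natural baseline.

Let $\Sigma_h(G)=G[R_h(G)]$, stored together with the payloads of its records.

\begin{proposition}[Exact state repair]\label{prop:state}
For a stable rule and $|F|\le h$,
\[
 \cur(G-F)=\cur(\Sigma_h(G)-F),\qquad
 \Sigma_{h-|F|}(G-F)=\Sigma_{h-|F|}(\Sigma_h(G)-F).
\]
If $u\notin R_h(G)$, then $\Sigma_h(G-u)=\Sigma_h(G)$.
\end{proposition}
\begin{proof}
Since $\cur(G-F)\subseteq R_h(G)\setminus F$, Lemma~\ref{lem:basic} gives the
first identity. Applying it to every superset of $F$ of size at most $h$ gives
the second. If $u\notin R_h(G)$, then $\cur(G-F-u)=\cur(G-F)$ whenever
$|F|\le h$, which proves the last claim.
\end{proof}

The service can run the rule on its retained records and forget all others,
including their identifiers and edges. Deleting an unretained record consumes
no budget.

The eligible payloads are also necessary. Suppose that the graph and seed are
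public, each record carries an arbitrary private $d$-bit word, and requests
name identifiers. A service that returns the words of the selected records
must distinguish any two assignments that differ on $R_K(G)$. Its minimum
private state is therefore exactly $d\,|R_K(G)|$ bits. From here on we count
records.

\section{Building a stable rule from priorities on sets}\label{sec:upper}
In greedy selection, the replacement for a deleted record depends on which
record was deleted. We want many different deletions to lead to the same
replacement. To arrange this, the rule chooses a whole set at once and
abandons it when any member is deleted.

\subsection{Choose a core, then complete it}
The seed gives each finite set $S$ of identifiers, including the empty set, an
independent exponential time $t(S)$ of rate $K^{-|S|}$. The times are almost
surely distinct. The \emph{set-priority rule} has two steps:
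\begin{enumerate}
\item Select the independent set of $G$ with the earliest time. Call it the
\emph{core}.
\item Scan the other records by increasing identifier, and select each one
that has no selected neighbor.
\end{enumerate}
Deleting an excluded record removes some competitors of the core but leaves
the core available. It also changes no decision in the scan. Hence the rule is
stable.

\paragraph{Worked example: a chain of three records.}
Suppose that the two earliest independent sets of the chain are $\{v_3\}$ and
$\{v_2\}$, in that order. The selection is $\{v_1,v_3\}$. Deleting $v_2$
changes nothing. Deleting $v_1$ preserves the core and leaves $\{v_3\}$.
Deleting $v_3$ moves the rule to the next core and gives $\{v_2\}$.

\subsection{Few cores, and few completions of each}
The rates balance two needs. A core should be sparse enough to avoid a given
deletion set with constant probability. It should also be dense enough to
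leave few records for the scan.

\begin{theorem}[Polynomial retention]\label{thm:upper}
For every graph $G$ with independence number at most $\alpha$, where
$\alpha\ge1$, the set-priority rule satisfies
\[
 \E|R_K(G)|\le6(K+1)^2\ln(2\alpha)\,\E|\cur(G)|\le6(K+1)^2\alpha\ln(2\alpha).
\]
\end{theorem}
\begin{proof}
For each independent set $S$ of $G$, realize $t(S)$ as the first arrival of an
independent Poisson process of rate $K^{-|S|}$. Merge these processes. The
labels $S_1,S_2,\ldots$ of successive arrivals are independent, with common
law $\mu(S)\propto K^{-|S|}$. The core of $G-F$ is the first $S_i$ disjoint
from $F$.

Let $A(S)$ be the set of vertices with no neighbor in $S$, including the
members of $S$. Let $\tau$ be the first index for which no set of at most $K$
vertices meets all of $S_1,\ldots,S_\tau$. Then
\begin{equation}\label{eq:cover}
 R_K(G)\subseteq A(S_1)\cup\cdots\cup A(S_\tau).
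\end{equation}
Removing $v$ is a bijection from the independent sets containing $v$ to those
with $v\in A(S)\setminus S$. It multiplies the weight by $K$. Summing over $v$
gives
\begin{equation}\label{eq:occupancy}
 \E|A(S_1)|=(K+1)\,\E|S_1|\le(K+1)\,\E|\cur(G)|.
\end{equation}
Next fix $F$ with $|F|\le K$. The independent sets with a given value of
$S\setminus F$ have total weight at most $(1+1/K)^{K}$ times the weight of
$S\setminus F$. Consequently $\mu(S\cap F=\varnothing)\ge1/3$.

To bound $\tau$, associate a scan of $S_1,S_2,\ldots$ with each word
$w\in\{1,\ldots,\alpha\}^K$. The scan starts with $F=\varnothing$. A round ends
when it reads a set disjoint from the current $F$. At the end of round
$j\le K$, add the $w_j$th smallest member of that set to $F$, if such a member
exists. Let $\tau_w$ be the index at which round $K+1$ ends. Given the past,
each round has a geometric length $g$ with success probability at least $1/3$.
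Thus $\E(6/5)^g\le2$ and $\E(6/5)^{\tau_w}\le2^{K+1}$.

Some set $F^*$ of at most $K$ vertices meets all of $S_1,\ldots,S_{\tau-1}$.
Choose $w$ so that every round ending before $\tau$ adds a member of $F^*$.
These members are distinct, so at most $K$ rounds end before $\tau$. Hence
$\tau\le\max_w\tau_w$. By Jensen's inequality,
\[
 \E\tau\le\frac{\ln(\alpha^K2^{K+1})}{\ln(6/5)}\le6(K+1)\ln(2\alpha).
\]
Since $\tau$ is a stopping time, Wald's identity and \eqref{eq:cover} give
$\E|R_K(G)|\le\E\tau\cdot\E|A(S_1)|$. Now apply \eqref{eq:occupancy}.
\end{proof}

The bound does not depend on the number of raw records. Only the size of the
state is left to chance, since Proposition~\ref{prop:state} makes every repair
exact.

\section{Why deterministic rules cannot improve on greedy selection}
\label{sec:det}
Let $\mathcal W$ be the set of nonempty words $x=(x_1,\ldots,x_\ell)$ of
nonnegative integers with length at most $\alpha$ and sum at most $K$. A word
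describes a way to steer greedy selection: delete the first $x_1$ candidates
and accept the next, delete $x_2$ candidates and accept the next, and so on.
The number of words is
\[
 \Lambda(\alpha,K)=\sum_{\ell=1}^{\alpha}\binom{K+\ell}{\ell}
 =\binom{\alpha+K+1}{K+1}-1.
\]
We show that, on suitable identifiers, every deterministic stable rule can be
steered in the same way.

\subsection{A lexicographic order inside an arbitrary rule}
Given disjoint pools of identifiers $I_1,\ldots,I_\alpha$, a
\emph{transversal} $P$ contains one element $P_i$ of each pool. For distinct
transversals $P,Q$, let $\langle P,Q\rangle$ be the graph on $P\cup Q$ whose
edges are all pairs between $P\setminus Q$ and $Q\setminus P$. Its only
maximal independent sets are $P$ and $Q$, so a stable rule selects one of
them.

\begin{lemma}[Lexicographic pools]\label{lem:lex}
For every deterministic stable rule and all $\alpha\ge1$, $m\ge3$, there are
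disjoint pools $I_1,\ldots,I_\alpha$ of size $m$, each with a linear order,
with the following property. If $\ell$ is the first index at which
transversals $P,Q$ differ, and $P_\ell$ precedes $Q_\ell$, then
$\cur(\langle P,Q\rangle)=P$.
\end{lemma}
\begin{proof}
We use the product Ramsey theorem \citep{grs}. It states that if the pools are
large enough, any coloring of $\binom{I_1}{2}\times\cdots\times
\binom{I_\alpha}{2}$ with a given number of colors is constant on some
subpools of size $m+1$. A tuple of pairs $s_i<t_i$ and a nonzero vector
$\sigma\in\{1,0,-1\}^\alpha$ define two transversals: let $(P_i,Q_i)$ be
$(t_i,s_i)$, $(s_i,s_i)$, or $(s_i,t_i)$ for $\sigma_i=1,0,-1$, respectively.
Color the tuple by recording, for every $\sigma$, whether
$\cur(\langle P,Q\rangle)=P$. Pass to constant subpools and discard the
largest element of each. The outcome on $\langle P,Q\rangle$ now depends only
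on the signs of the differences $P_i-Q_i$.

Fix $J\subsetneq\{1,\ldots,\alpha\}$ and consider transversals that agree
exactly on $J$. For their sign vector $x$ outside $J$, put $f(x)=1$ if $P$ is
selected and $f(x)=-1$ otherwise. Take three transversals $P,Q,U$, any two of
which agree exactly on $J$. Form a graph on their union by joining their three
private parts completely to one another. The rule selects one of $P,Q,U$. By
Lemma~\ref{lem:basic}, that transversal also wins both of its pairwise
comparisons. If $x,y,z$ are the sign vectors of $P-Q$, $Q-U$, and $U-P$, then
$f(x),f(y),f(z)$ are not all equal. Therefore
\[
 f(x)f(y)+f(y)f(z)+f(z)f(x)=-1.
\]

We finish as in Kalai's proof of Arrow's theorem \citep{kalai}. Choose each
$(x_i,y_i,z_i)$ independently and uniformly from the six nonconstant sign
patterns, all of which are realizable. Any two of the three signs have
correlation $-1/3$. Taking expectations gives
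$\sum_B\widehat f(B)^2(-1/3)^{|B|}=-1/3$. Since $\sum_B\widehat f(B)^2=1$, all
Fourier weight lies on singletons. A homogeneous linear function with values
in $\{1,-1\}$ is $x_i$ or $-x_i$ for some $i$. Thus a single pool
$i(J)\notin J$ decides these comparisons, in either increasing or decreasing
order.

Start with $J=\varnothing$ and repeatedly add $i(J)$ to $J$. Renumber the
pools in this sequence, and give each the order in which it decides.
\end{proof}

\subsection{From pairwise comparisons to the exact optimum}
\begin{theorem}[Deterministic optimum]\label{thm:det}
Greedy selection has $|R_K(G)|\le\Lambda(\alpha,K)$ on every graph with
independence number at most $\alpha$. For every deterministic stable rule, some
such graph has $|R_K(G)|\ge\Lambda(\alpha,K)$.
\end{theorem}
\begin{proof}
Let $g(\alpha,K)$ be the worst case for greedy selection, with
$g(0,K)=g(\alpha,-1)=0$. The first record is either deleted or selected.
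Deleting it uses one unit of budget. Selecting it leaves its nonneighbors,
whose independence number is at most $\alpha-1$. Hence
$g(\alpha,K)\le1+g(\alpha,K-1)+g(\alpha-1,K)$, and Pascal's identity gives
$g\le\Lambda$.

For the lower bound, take as records all nonempty words of length at most
$\alpha$ over $\{0,\ldots,K\}$. Join two words when neither is a prefix of the
other. Independent sets are chains of prefixes, so the independence number is
$\alpha$. Apply Lemma~\ref{lem:lex} with $m=(K+1)^\alpha+1$. Assign the
identifiers of $I_\ell$, in their order, to the words of length $\ell$ in
lexicographic order. The last identifier $z_\ell$ of each pool remains unused.
For a word $x$ of length $\alpha$, its prefixes form a transversal $P^x$.

Fix such an $x$ with sum at most $K$, and delete
\[
 F_x=\{(x_1,\ldots,x_{\ell-1},j):1\le\ell\le\alpha,\ 0\le j<x_\ell\}.
\]
This set has at most $K$ members and avoids $P^x$. We claim that
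$O=\cur(G-F_x)$ equals $P^x$. By maximality, $O=P^y\setminus F_x$ for some
word $y$ of length $\alpha$. Suppose that $y\ne x$, with the first difference
at index $\ell$. Then $O\ne P^x$, and Lemma~\ref{lem:basic} gives
$\cur(G[P^x\cup O])=O$.

If $y_\ell>x_\ell$, then $O=P^y$ and $G[P^x\cup O]=\langle P^x,P^y\rangle$.
The rule selects $P^x$ on this graph, a contradiction. If $y_\ell<x_\ell$,
then $O$ is $P^y$ without its prefix of length $\ell$. So
$Q=O\cup\{z_\ell\}$ is a transversal, and the rule selects $P^x$ on
$\langle P^x,Q\rangle$. Deleting the excluded record $z_\ell$ from that graph
gives $\cur(G[P^x\cup O])=P^x$, again a contradiction.

Every word of $\mathcal W$ can be padded with zeros to such an $x$. All
$\Lambda(\alpha,K)$ of these words are therefore eligible.
\end{proof}

This proof chooses the identifiers against the rule, so hashing them might
seem to be a remedy. Appendix~\ref{app:random} shows that greedy selection in
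a uniformly random order has the same worst case.

\section{Why randomized rules need the square of the budget}\label{sec:lower}
Theorem~\ref{thm:upper} pays one factor of $K$ for moving between cores and
another for completing a core. We now show that both are needed, up to
logarithms. The argument has two cases. If selection is very sensitive to the
loss of records from a group, deletions can favor any one of many overlapping
groups. If it is not, deletions can move among many disjoint groups and then
expose the records inside each.

Until Section~\ref{sec:sum}, fix a deterministic stable rule and assume that
$K$ exceeds a sufficiently large absolute constant. Put
\[
 k=\lceil\log_2K\rceil,\qquad a=68k^2,\qquad r=\lfloor K/(2a)\rfloor.
\]
None of the random graphs below depends on the rule.

\subsection{Measuring a group against a reference}
Write $H\vee Z$ for the join of two graphs, which adds all edges between them.
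An independent set of a join lies on one side.

A \emph{frame} is a disjoint union of cliques $X_1,\ldots,X_a$ of size $r$. A
\emph{group} $H(q,b)$ keeps each vertex of $X_1\cup\cdots\cup X_b$
independently with probability $q$ and adds one isolated vertex, its
\emph{hub}. In each construction, all vertices receive independent uniform
identifiers from a block of $N$ integers. The constructions have at most $n_0$
vertices, where $n_0$ depends only on $K$. Choose $N$ so that the probability
of a repeated identifier is at most $\delta=1/(32n_0)$. A graph with repeated
identifiers is counted as having no eligible records.

Draw a \emph{reference} $Z$ distributed as $H(1/2,a)$. Call a nonempty set $S$
of identifiers \emph{winning} if the identifiers of $Z$ are distinct and
outside $S$, and $\cur(S\vee Z)=S$. Here $S$ is viewed as a graph without
edges. A graph $H$ \emph{beats} $Z$ if the identifiers of some independent set
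of $H$ form a winning set.

\begin{lemma}[Winning sets]\label{lem:witness}
Suppose that $H\vee Z$ has distinct identifiers. Its selection lies in $H$ if
and only if $H$ beats $Z$. In that case the selection is a winning set.
\end{lemma}
\begin{proof}
Let $O=\cur(H\vee Z)$. If $O$ lies in $H$, Lemma~\ref{lem:basic} gives
$\cur(O\vee Z)=O$. If $O$ lies in $Z$, the same lemma gives
$\cur(S\vee Z)=O\ne S$ for each independent set $S$ of $H$.
\end{proof}

Let $p_Z(q,b)$ be the probability that an independent copy of $H(q,b)$ beats
the given $Z$. Call $Z$ \emph{balanced} if $1/16\le p_Z(1/2,a)\le15/16$. Then
\begin{equation}\label{eq:balanced}
 \Pr(Z\text{ is balanced})\ge1/2.
\end{equation}
To see this, let $\rho$ be the probability that $p_Z(1/2,a)<1/16$, and draw
two independent references $Z,Z'$. When their identifiers are distinct,
exactly one beats the other. The probability that both have this property and
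$Z'$ beats $Z$ is thus at least $(\rho^2-\delta)/2$. It is also at most
$\rho/16$. Since $\delta\le1/32$, we get $\rho\le1/4$. The event
$p_Z(1/2,a)>15/16$ is handled in the same way, with failure to beat in place
of beating.

\subsection{Overlapping groups limit sensitivity}
Let $t$ be the least integer with $2^t\ge k+4$, so that $2^t\le4k$. For
$0\le j\le t$, define
\[
 q_j=2^{-2^j},\qquad\theta_j=8K^3(512K^3)^{-2^j},\qquad M_j=4K^3/\theta_j.
\]
Then $q_{j+1}=q_j^2$, $\theta_0=1/64$, and $\theta_{j+1}=\theta_j^2/(8K^3)$.
Each $M_j$ is an integer. At the last index, $q_t\le1/(16K)$ and
$\theta_t\ge2^{-16k^2}$.

For $j<t$, build $G_j$ from one frame $X$ and a clique of $M_j$ hubs. Hub $i$
receives an independent subset $Y_i$ of $X$ that contains each vertex
independently with probability $q_j$. Its neighbors in the frame are
$X\setminus Y_i$. Join this graph to the reference $Z$. The independence
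number of $G_j$ is at most $a+1$.

\begin{lemma}[Sparse groups still win]\label{lem:shared}
Suppose that $\E|R_K(G_j)|\le K^3$ for every $j<t$. With probability at least
$1/4$, the reference is balanced and satisfies $p_Z(1/2,a/2)\ge2^{-a/4}$.
\end{lemma}
\begin{proof}
In $G_j$, delete $X\setminus Y_i$, which has at most $ar\le K$ vertices. Hub
$i$ and $Y_i$ form a copy of $H(q_j,a)$. Each other hub $i'$ and
$Y_i\cap Y_{i'}$ form a copy of $H(q_{j+1},a)$. Suppose that the identifiers
are distinct, the first group beats $Z$, and none of the others does. By
Lemma~\ref{lem:witness}, the selection lies outside $Z$ and is winning. It
contains no hub $i'\ne i$, since that hub's group would then beat $Z$. By
maximality, it contains hub $i$.

Let $\mathcal B$ be the set of balanced references with
$p_Z(q_t,a)<\theta_t$. Write $\bar p_j=\E[\mathbf 1_{Z\in\mathcal B}\,
p_Z(q_j,a)]$. A union bound over $i'$ and a sum over $i$ give
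\[
 K^3\ge\E|R_K(G_j)|\ge M_j(\bar p_j-M_j\bar p_{j+1})-1.
\]
If $\bar p_j\ge\theta_j$, it follows that
$\bar p_{j+1}\ge2K^3/M_j^2=\theta_{j+1}$. Now $\Pr(\mathcal B)\ge1/4$ would
give $\bar p_0\ge\theta_0$ and hence $\bar p_t\ge\theta_t$, contrary to the
definition of $\mathcal B$. By \eqref{eq:balanced}, with probability at least
$1/4$ the reference is balanced and $p_Z(q_t,a)\ge\theta_t$.

Fix such a reference. The probability that $H(q_t,a)$ keeps more than $a/2$
frame vertices is at most $(arq_t)^{a/2}\le2^{-a}\le\theta_t/2$. So some fixed
group with at most $a/2$ frame vertices beats $Z$ with probability at least
$\theta_t/2$ over its identifiers. For large $K$, with probability at least
$1/2$, all $a/2$ cliques of $H(1/2,a/2)$ keep at least $a/2$ vertices. That
graph then contains an induced copy of the fixed group, again with independent
uniform identifiers. Therefore
$p_Z(1/2,a/2)\ge\theta_t/4\ge2^{-17k^2}=2^{-a/4}$.
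\end{proof}

\subsection{Disjoint groups expose their records}
Put $m=\lfloor K/(64(a+1))\rfloor$. Independently choose $b$ uniformly from
$\{a/2+1,\ldots,a\}$ and $\ell$ uniformly from $\{0,\ldots,a/4\}$. With
$L=2^\ell m$, let
\[
 G_*=Z\vee H_1\vee\cdots\vee H_L,
\]
where the $H_i$ are independent copies of $H(1/2,b)$. Its independence number
is also at most $a+1$.

We use the van den Berg--Kesten--Reimer inequality \citep{reimer}. On a finite
product probability space, let $\mathcal A\mathbin{\square}\mathcal A'$ be the
event that $\mathcal A$ and $\mathcal A'$ are forced by the values of two
disjoint sets of coordinates. The inequality states that
$\Pr(\mathcal A\mathbin{\square}\mathcal A')\le\Pr(\mathcal A)\Pr(\mathcal A')$.

\begin{lemma}[Many exposed records]\label{lem:private}
Under the hypothesis of Lemma~\ref{lem:shared},
$\E|R_K(G_*)|\ge2^{-17}K^2/a^2-1$.
\end{lemma}
\begin{proof}
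Take $Z$ as in Lemma~\ref{lem:shared} and write $\pi_b=p_Z(1/2,b)$. Then
\[
 2^{-a/4}\le\pi_{a/2}\le\cdots\le\pi_a\le15/16.
\]
At most $a/4$ of these $a/2$ steps can more than double the value. For each
$b$, one of the allowed values of $\ell$ has $1/2<2^\ell\pi_b\le1$. Thus, with
probability at least $\frac14\cdot\frac12\cdot\frac1{a/4+1}\ge\frac1{4a}$,
\begin{equation}\label{eq:flat}
 \pi_b\le15/16,\qquad\pi_{b-1}\ge\pi_b/2,\qquad m/2<L\pi_b\le m.
\end{equation}
Condition on values of $Z,b,\ell$ that satisfy \eqref{eq:flat}.

Let $\nu_i$ be the largest number of pairwise disjoint independent sets of
$H_i$ with winning identifiers. Let $D_i$ be the union of one such family.
Then $|D_i|\le(a+1)\nu_i$, and $H_i-D_i$ does not beat $Z$. Treat the presence
and identifier of each potential vertex of $H_i$ as one coordinate. Since
$\{\nu_i\ge s\}\subseteq\{\nu_i\ge s-1\}\mathbin{\square}\{\nu_i\ge1\}$,
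induction gives $\Pr(\nu_i\ge s)\le\pi_b^s$. Hence $\E\nu_i\le16\pi_b$ and
\[
 \E\sum_i|D_i|\le16(a+1)m\le K/4.
\]

Fix a group $i$ and a potential vertex $v$ in one of its $b$ cliques, say
$X_c$. Consider three events:
\begin{enumerate}
\item The vertex $v$ is present. This has probability $1/2$.
\item The graph $H_i-X_c$ beats $Z$. This has probability
$\pi_{b-1}\ge\pi_b/2$.
\item We have $\sum_{i'\ne i}|D_{i'}|\le K/2$. By Markov's inequality, this has
probability at least $1/2$.
\end{enumerate}
They depend on disjoint sets of coordinates and are independent. Suppose that
all three hold and the identifiers are distinct. Delete each $D_{i'}$ with
$i'\ne i$, and delete $X_c\setminus\{v\}$ from group $i$. This takes at most
$K/2+r\le K$ deletions. Group $i$ is now the only group that beats $Z$, so
Lemma~\ref{lem:witness} places the selection inside it. The vertex $v$ has no
surviving neighbor in that group. By maximality, $v$ is selected.

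There are at least $Lar/2$ choices of $(i,v)$. The expected number satisfying
all three events is at least
\[
 \frac{Lar}{2}\cdot\frac{\pi_b}{8}\ge\frac{mar}{32}\ge2^{-15}\frac{K^2}{a},
\]
because $m\ge K/(256a)$ and $ar\ge K/4$. Multiply by $1/(4a)$ to remove the
conditioning. Repeated identifiers reduce the expectation by at most
$n_0\delta\le1$.
\end{proof}

\subsection{From one component to the full lower bound}\label{sec:sum}
\begin{theorem}[Quadratic retention is necessary]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For $K\ge2$,
$\alpha\ge69\lceil\log_2K\rceil^2$, and every randomized stable rule, some
fixed graph $G$ with independence number at most $\alpha$ has
\[
 \E|R_K(G)|\ge\frac{c\,K^2\alpha}{(\log_2K)^6}.
\]
\end{theorem}
\begin{proof}
For bounded $K$, use $\alpha$ disjoint cliques of size $K+1$ and decrease $c$.
For large $K$, let $\mathcal D$ draw $G_*$ with probability $1/2$ and each
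$G_j$, $j<t$, with probability $1/(2t)$. Replace a draw with repeated
identifiers by the empty graph. For any deterministic stable rule, either some
$G_j$ has more than $K^3$ eligible records in expectation, or
Lemma~\ref{lem:private} applies. In both cases, for large $K$,
\begin{equation}\label{eq:component}
 \E_{H\sim\mathcal D}|R_K(H)|\ge2^{-19}K^2/a^2.
\end{equation}

Let $G$ be a disjoint union of $\lfloor\alpha/(a+1)\rfloor\ge\alpha/(4a)$
independent draws from $\mathcal D$, on separate blocks of identifiers. Fix
the seed, and fix the union $G'$ of all draws but one. The map
$H\mapsto\cur(H\sqcup G')\cap V(H)$ is a deterministic stable rule on the
remaining block. Indeed, it inherits \eqref{eq:stable}, and by maximality it
selects all of an edgeless $H$. Its eligible records are eligible in $G$.
Applying \eqref{eq:component} to every block gives
$\E|R_K(G)|\ge2^{-21}K^2\alpha/a^3$, where the expectation covers both the
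graph and the seed. Some fixed graph attains at least this average.
\end{proof}

\section{What the bounds mean for a curation service}\label{sec:scope}
A service that accepts influence from excluded records can retain
$(K+1)\alpha$ payloads. A stable rule provides coverage and makes the deletion
of an unretained record free. Its worst-case retention is larger by roughly a
factor of $K$, and reaching even that level requires randomness.

The results concern information rather than running time. The set-priority
rule searches over all independent sets and assumes an ideal hash of each set.
We do not know whether a polynomial-time stable rule can have retention
polynomial in $\alpha$ and $K$. The logarithmic gap between
Theorems~\ref{thm:upper} and~\ref{thm:lower} also remains, as does the
randomized optimum when $\alpha$ is much smaller than $\log^2K$.

The lower bounds apply to rules that read identifiers and similarity edges.
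They use constructed graphs and large identifier ranges, and they make no
claim about natural corpora. They also require exact reproduction with a fixed
seed. Matching only the distribution of a fresh run is a weaker contract, which
these lower bounds do not cover.

\section{Related work}\label{sec:related}
\paragraph{Unlearning after curation.}
\citet{jayraj} characterize eligibility for raw-neighbor suppression, repair
additive statistics exactly, and prove a private-information bound for ridge
regression. They note that greedy selection is a different rule, and that free
deletion of excluded records depends on the selection contract. We impose that
property and optimize over the rules that have it.
Proposition~\ref{prop:state} is the counterpart of their remaining-budget
identity, and our count of private bits uses their distinguishability argument.

\paragraph{Storage under bounded deletions.}
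For realizability testing, \citet{space} branch on small witnesses to obtain
storage exponential in the budget. They show that such growth is necessary for
halfspaces. \citet{radic} bound the information that a given learner must
memorize. \citet{lu} save space by changing the target to retraining on what
survives of a stored subset. Deletion-robust summaries \citep{dutting} must
contain a good solution after deletion, but it need not be the solution that a
fresh run would choose. Our target is always the fresh selection from all
surviving records.

\paragraph{Stable selection.}
Condition~\eqref{eq:stable} appears in stable sample compression
\citep{bousquet} and, as irrelevance of rejected contracts, in matching theory
\citep{aygun}. \citet{censor} use random-order greedy selection to maintain a
history-independent maximal independent set with at most one expected
adjustment per oblivious update. \citet{yoshida} obtain low-sensitivity
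matchings by Gibbs sampling. These guarantees concern a fixed update, whereas
the eligible set is a union over all deletion sets under one seed.

\paragraph{Tools behind the proofs.}
The core is a weighted form of min-wise hashing \citep{broder}, applied to
sets. Its law is the hard-core model, and \eqref{eq:occupancy} is the standard
occupancy identity \citep{davies}. Sampling at a rate near $1/K$ to avoid $K$
given elements follows \citet{clarkson}. The greedy upper bound uses the
Erd\H{o}s--Szekeres recurrence. \citet{fishburn} show that a linear order on a
large grid is lexicographic on a subgrid. Lemma~\ref{lem:lex} reaches the same
conclusion for comparisons that are not assumed to form a linear order, using
the argument of \citet{kalai}.

\section{Conclusion}
Excluded records can be made irrelevant to selection, at a cost in retention.
Among deterministic rules, greedy selection is exactly optimal and its cost
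can be exponential. Random priorities on sets reduce the cost to about
$K^2\alpha$ records, and no stable rule does substantially better once
$\alpha$ exceeds a constant multiple of $\log^2K$. The deletion budget should
therefore inform the choice of curation rule as well as the choice of what to
store.

\appendix
\section{Greedy selection in random order}\label{app:random}
\begin{proposition}
For all $\alpha,K\ge1$ and $\varepsilon>0$, there is a graph with independence
number at most $\alpha$ on which greedy selection in a uniformly random order
has $\E|R_K(G)|\ge\Lambda(\alpha,K)-\varepsilon$.
\end{proposition}
\begin{proof}
Give $n$ vertices independent uniform colors from $\{1,\ldots,\alpha\}$. Join
all pairs of equal color, and join each other pair independently with
probability $1-p$. The independence number is at most $\alpha$. The
distribution is invariant under relabeling, so we may reveal the vertices in
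their random priority order.

We assign vertices to the words of $\mathcal W$. The predecessor of a word is
obtained by decreasing its last entry by one, or by removing that entry if it
is zero. The empty word counts as filled. A word $x$ is \emph{pending} when
its predecessor is filled and $x$ is not. Let $T_x$ be the set of vertices
assigned to its nonempty proper prefixes. A newly revealed vertex fills each
previously pending word $x$ for which it has no neighbor in $T_x$.

Suppose that no vertex has yet filled two words. Distinct pending words $x,y$
have different longest proper prefixes, so $T_x\ne T_y$. Say
$|T_x|\le|T_y|$. Since $|T_x|<\alpha$, the next vertex fills $x$ with
probability at least $p^{|T_x|}/\alpha$. It fills both words with probability
at most $p^{|T_x|+1}$. Given that it fills some word, it therefore fills two
with probability at most $\Lambda^2\alpha p$, where
$\Lambda=\Lambda(\alpha,K)$. There are at most $\Lambda$ filling steps. As
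$n\to\infty$, all words receive distinct vertices with probability at least
$1-\Lambda^3\alpha p-o(1)$.

On this event, fix $x\in\mathcal W$ and delete the vertices assigned to the
words $(x_1,\ldots,x_{\ell-1},j)$ with $j<x_\ell$. This uses at most $K$
deletions. By induction on $\ell$, the $\ell$th vertex that greedy selection
accepts is the one assigned to $(x_1,\ldots,x_\ell)$. All $\Lambda$ assigned
vertices are thus eligible. Take $p$ small, then $n$ large, and fix a graph
that attains at least the average.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Ayg\"un and S\"onmez(2013)]{aygun}
O.~Ayg\"un and T.~S\"onmez. Matching with contracts: Comment.
\emph{American Economic Review}, 103(5), 2013.

\bibitem[Bousquet et~al.(2020)]{bousquet}
O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy. Proper learning, Helly
number, and an optimal SVM bound. In \emph{COLT}, 2020.

\bibitem[Broder(1997)]{broder}
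A.~Z. Broder. On the resemblance and containment of documents. In
\emph{Compression and Complexity of Sequences}, 1997.

\bibitem[Censor-Hillel et~al.(2016)]{censor}
K.~Censor-Hillel, E.~Haramaty, and Z.~Karnin. Optimal dynamic distributed MIS.
In \emph{PODC}, 2016. arXiv:1507.04330.

\bibitem[Cherapanamjeri et~al.(2025)]{space}
Y.~Cherapanamjeri, S.~Garg, N.~Rajaraman, A.~Sekhari, and A.~Shetty. The space
complexity of learning-unlearning algorithms. arXiv:2506.13048, 2025.

\bibitem[Clarkson and Shor(1989)]{clarkson}
K.~L. Clarkson and P.~W. Shor. Applications of random sampling in
computational geometry, II. \emph{Discrete \& Computational Geometry}, 4, 1989.

\bibitem[Davies et~al.(2018)]{davies}
E.~Davies, M.~Jenssen, W.~Perkins, and B.~Roberts. On the average size of
independent sets in triangle-free graphs. \emph{Proceedings of the AMS}, 146,
2018.

\bibitem[D\"utting et~al.(2022)]{dutting}
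P.~D\"utting, F.~Fusco, S.~Lattanzi, A.~Norouzi-Fard, and M.~Zadimoghaddam.
Deletion robust submodular maximization over matroids. arXiv:2201.13128, 2022.

\bibitem[Fishburn and Graham(1993)]{fishburn}
P.~C. Fishburn and R.~L. Graham. Lexicographic Ramsey numbers.
\emph{Journal of Combinatorial Theory, Series A}, 62, 1993.

\bibitem[Graham et~al.(1990)]{grs}
R.~L. Graham, B.~L. Rothschild, and J.~H. Spencer. \emph{Ramsey Theory}.
Wiley, second edition, 1990.

\bibitem[Jayraj et~al.(2026)]{jayraj}
P.~Jayraj, D.~Sahoo, and U.~Mittla. Exact unlearning after data curation.
arXiv:2610.33426, 2026.

\bibitem[Kalai(2002)]{kalai}
G.~Kalai. A Fourier-theoretic perspective on the Condorcet paradox and Arrow's
theorem. \emph{Advances in Applied Mathematics}, 29, 2002.

\bibitem[Lu et~al.(2025)]{lu}
L.~Lu, A.~Sekhari, and K.~Sridharan. System-aware unlearning algorithms: Use
lesser, forget faster. In \emph{ICML}, 2025. arXiv:2506.06073.

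\bibitem[Radi\'c et~al.(2026)]{radic}
L.~Radi\'c, V.~Singhal, and A.~Sanyal. Why forget-only unlearning needs
memorization. arXiv:2610.10519, 2026.

\bibitem[Reimer(2000)]{reimer}
D.~Reimer. Proof of the van den Berg--Kesten conjecture.
\emph{Combinatorics, Probability and Computing}, 9, 2000.

\bibitem[Yoshida and Zhang(2025)]{yoshida}
Y.~Yoshida and Z.~Zhang. Low-sensitivity matching via sampling from Gibbs
distributions. arXiv:2511.16918, 2025.
\end{thebibliography}
\end{document}
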